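\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,geometry,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pf}{\operatorname{pf}\!}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Power concavity for free positive multiplicative Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\sigma_t\boxtimes\nu$ be the marginal law of free positive multiplicative Brownian motion, and consider densities in the variable $\log x$. For any fixed $t>0$ and $p\in\R$, we prove that the map $\nu\mapsto\sigma_t\boxtimes\nu$ preserves $p$-concavity of the density if and only if $p_*\le p\le2$. The constant $p_*\approx0.66669$ is given by an explicit equation and is strictly larger than $2/3$. In particular, log-concavity is not preserved. However, the class of densities whose logarithm is concave and $\kappa$-Lipschitz on $\R$ is preserved if and only if $\kappa\le1/2$. We also show that $[p_*,2]$ is the exact range of exponents for free additive convolution with a semicircle law.
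\end{abstract}

\section{Introduction}

This paper starts from the results of Hasebe, Ueda and Wang \cite{HUW} on the shape of the marginal laws of free positive multiplicative Brownian motion.

That process belongs to Biane's class of processes with free increments \cite{Bia98}. If its initial distribution is a probability measure $\nu$ on $\R_+=(0,\infty)$, then its law at time $t$ is $\sigma_t\boxtimes\nu$, where
\[
\Sigma_{\sigma_t}(z)=\exp\left(\frac t2\cdot\frac{z+1}{z-1}\right).
\]
Zhong \cite{Zhong} found a formula for the density of $\sigma_t\boxtimes\nu$. It was recognized in \cite{HUW} that the shape of this law is best described through its push-forward $\log_*(\sigma_t\boxtimes\nu)$ by the logarithm. It is proved there that this push-forward is symmetric and unimodal whenever $\log_*\nu$ is, and that unimodality can be lost in the absence of symmetry. The additive and unitary cases had been studied by Hasebe and Ueda \cite{HU18,HU}. More recently, Auer and Voit \cite{AV} identified $\log_*\sigma_t$ as the free additive convolution of a semicircle law and a uniform law.

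Here we ask which strengthenings of unimodality are preserved when no symmetry is assumed. For classical Brownian motion the standard answer is log-concavity \cite{I56,BL}. Log-concavity of the density of $\log_*\nu$ does imply that $\log_*(\sigma_t\boxtimes\nu)$ is unimodal, as one sees by combining Ibragimov's theorem \cite{I56} with \cite[Lemma 4.1]{HUW}, but this argument does not return the hypothesis at time $t$. We therefore examine the whole scale of power concavities. A density $\rho$ is $p$-concave if $\rho^p/p$ (or $\log\rho$, when $p=0$) is concave on the interval where $\rho>0$. Let $\cC_p$ consist of the point masses and the laws $\nu$ for which $\log_*\nu$ has a $p$-concave density.

We obtain a complete answer on this scale. Theorems \ref{thm:power} and \ref{thm:sharp} show that, for each $t>0$ and $p\in\R$,
\[
\sigma_t\boxtimes\cC_p\subset\cC_p\quad\Longleftrightarrow\quad p_*\le p\le2,
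\]
where $1/p_*$ is the unique solution $s\in(1,2)$ of
\[
\pi s^2(s-1)\cot\pi s=\int_0^{\frac{s-1}{s+2}}\frac{x^s\,(s-1-(s+2)x)}{(1-x)^4}\,dx.
\]
We prove that $2/3<p_*<0.668$; numerically, $p_*\approx0.66669$. Thus ordinary concavity is preserved, while $\frac23$-concavity and log-concavity are not. Log-concavity is restored by heavy tails: if $\nu\in\cC_0$ and the moments of $\nu$ of orders $1/2$ and $-1/2$ are both infinite, then the same holds for $\sigma_t\boxtimes\nu$ (Theorem \ref{thm:heavy}). The number $1/2$ cannot be increased (Theorem \ref{thm:sharp}). Finally, Theorem \ref{thm:additive} shows that $[p_*,2]$ is also the exact range for free additive Brownian motion.

We have not found these questions in the literature on free convolution, but their counterparts for local diffusion equations are well studied. For the Dirichlet heat flow in convex domains of dimension at least two, log-concavity is the only power concavity that is preserved \cite{IST}. For the pressure in the porous medium equation, concavity is preserved in dimension one \cite{BeV} and $\frac12$-concavity is preserved for nondegenerate data \cite{DHL}, while every other exponent in $[0,1]$ fails in the plane \cite{CW}. From this literature we take the method of computing the time derivative of the second derivative at a point where concavity degenerates; see especially \cite[Section 3]{CW}. Estimating a singular integral at a point of contact is also a familiar device, see \cite{CC}. In our problem the time derivative is a singular integral whose kernel changes sign, and the main task is to find its sign over all $p$-concave functions.

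Section \ref{sec2} rewrites Zhong's formula in the logarithmic variable and derives the evolution equation. Section \ref{sec3} introduces the classes of measures and proves the singular integral inequality. The theorems are proved in Section \ref{sec4}.

\section{Preliminaries}\label{sec2}

\subsection{Transforms in the logarithmic variable}

Let $\nu$ be a probability measure on $\R_+$. If $\nu$ has a density $q$, we call the density $\rho(y)=e^yq(e^y)$ of $\log_*\nu$ the \emph{profile} of $\nu$. Put $K(y)=\frac12\coth\frac y2$, so that
\begin{equation}\label{eq:K}
K'(y)=\frac{-1}{2(\cosh y-1)},\quad K''(y)=\frac{\sinh y}{2(\cosh y-1)^2},\quad K'''(y)=-\frac{\cosh y+2}{2(\cosh y-1)^2}.
\end{equation}
In place of the usual transform $\psi_\nu(z)=\int\frac{xz}{1-xz}\,d\nu(x)$ we use
\[
g(\zeta)=-\frac12-\psi_\nu(e^{-\zeta})=\int_\R K(y-\zeta)\,d(\log_*\nu)(y),\qquad 0<\Im\zeta<\pi.
\]
Since $K(y)-1/y$ is analytic near $\R$, the function $g$ has the boundary behavior of a Cauchy transform. If $\rho$ is uniformly H\"older continuous, then $g$ is bounded and continuous on the closed strip, and on $\R$ we have
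\begin{equation}\label{eq:bdry}
g=-v+i\pi\rho,\qquad v(x)=(K*\rho)(x)={\rm p.v.}\int_\R K(x-y)\rho(y)\,dy.
\end{equation}
If $\rho$ is real analytic on an open interval, then $g$ continues analytically across that interval and \eqref{eq:bdry} holds there.

We write $\pf\int$ for Hadamard's finite part of an integral with a pole at $0$. It is compatible with dilations and integration by parts. When the integrand is meromorphic near $0$, it is the mean of the two integrals along paths passing above and below $0$. If $\rho$ is bounded and smooth near $0$, then
\begin{equation}\label{eq:vder}
v''(0)=-\pf\int_\R K''\rho\,dy,\qquad v'''(0)=\pf\int_\R K'''\rho\,dy.
\end{equation}

\subsection{The profile of $\sigma_t\boxtimes\nu$}\label{sec2.2}

For $x\in\R$ and $0<\theta<\pi$, set
\[
P(x,\theta)=\frac{\Im g(x+i\theta)}{\theta}=\frac{\sin\theta}{2\theta}\int_\R\frac{d(\log_*\nu)(y)}{\cosh(y-x)-\cos\theta}.
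\]
We have $\partial_\theta P<0$ and $P(x,\pi-)=0$. For $t>0$, define
\[
\theta_t(x)=\inf\{\theta\in(0,\pi):P(x,\theta)\le1/t\},\qquad \Phi_t(x)=x-t\,\Re g(x+i\theta_t(x)),
\]
where $g$ is understood as a vertical limit if $\theta_t(x)=0$. We use the following results of Zhong \cite{Zhong}; compare \cite[Section 2.2]{HUW}, with $r=e^{-x}$. The map $\Phi_t$ is a homeomorphism of $\R$, and $\sigma_t\boxtimes\nu$ has a continuous profile $\rho_t$ given by
\begin{equation}\label{eq:Zhong}
\rho_t(\Phi_t(x))=\frac{\theta_t(x)}{\pi t}.
\end{equation}
Its transform $g_t$ satisfies the subordination relation
\begin{equation}\label{eq:sub}
g_t(\zeta-tg(\zeta))=g(\zeta),\qquad \theta_t(\Re\zeta)<\Im\zeta<\pi.
\end{equation}
We put $\rho_0=\rho$. Primes always denote derivatives in the space variable.

\subsection{The evolution equation}

The next lemma is a form of the complex Burgers equation, which goes back to Voiculescu \cite{V86} in the additive case.

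\begin{lemma}\label{lem:pde}
Suppose that $\rho$ is uniformly H\"older continuous, and real analytic on $\{\rho>0\}$. Let $\omega_0(y)=y$, and for $t>0$ let $\omega_t(y)=x+i\theta_t(x)$ with $x=\Phi_t^{-1}(y)$. Then $w(t,y)=g(\omega_t(y))$ is continuous on $[0,\infty)\times\R$, and
\begin{equation}\label{eq:omega}
\omega_t(y)=y+tw(t,y),\qquad \Im w(t,y)=\pi\rho_t(y).
\end{equation}
On the set where $\rho_t(y)>0$, including its part with $t=0$, the function $\rho_t(y)$ is real analytic in $(t,y)$ and
\begin{equation}\label{eq:pde}
\partial_t\rho_t=-(v_t\rho_t)',\qquad v_t=K*\rho_t.
\end{equation}
\end{lemma}

\begin{proof}
We have $\theta_t(x)=t\,\Im g(x+i\theta_t(x))$; when $\theta_t(x)=0$, this follows by letting $\theta\downarrow0$ in $0\le\Im g(x+i\theta)\le\theta/t$. Together with \eqref{eq:Zhong}, this gives \eqref{eq:omega}.

For $0<\theta<\pi$, the inequalities $\theta_t(x)<\theta$ and $\theta_t(x)>\theta$ are equivalent to $P(x,\theta)<1/t$ and $P(x,\theta)>1/t$, respectively. So $\theta_t(x)$ and $\Phi_t(x)$ are jointly continuous for $t>0$. Since $|\omega_t(y)-y|\le t\|g\|_\infty$ and $\Phi_t$ is injective, $\omega_t(y)$ is jointly continuous for $t\ge0$, and hence so is $w$.

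Suppose that $\rho_t(y)>0$. Then $g$ is analytic near $\omega=\omega_t(y)$. Moreover $tg'(\omega)\ne1$, because for $t>0$ we have $\Re g'(\omega)=P+\theta\,\partial_\theta P<1/t$. The implicit function theorem, applied to $\omega-tg(\omega)=y$, shows that $w$ is real analytic near $(t,y)$ and that $\partial_tw=ww'$. By \eqref{eq:sub} and \eqref{eq:bdry}, we have $w=-v_t+i\pi\rho_t$ there. Taking imaginary parts gives \eqref{eq:pde}.
\end{proof}

We will also need an expansion in regions where the profile is small.

\begin{lemma}\label{lem:expand}
Let $x,c\in\R$, $0<\eta\le1$ and $t>0$. Suppose that $\rho$ is real analytic on $(x-2\eta,x+2\eta)$, that $g$ continues analytically to the disc $|\zeta-x|<2\eta$, and that $|g-c|\le m$ on this disc, where $tm\le\eta/4$. Then there is a function $e$ on $[x-\eta/2,x+\eta/2]$ such that
\begin{equation}\label{eq:expand}
\rho_t(z-tc)=\rho(z)-t\big((v+c)\rho\big)'(z)+e(z)
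\end{equation}
wherever the right side is positive. On this interval,
\[
\|((v+c)\rho)'\|_{C^2}\le Cm^2,\qquad \|e\|_{C^2}\le Ct^2m^3,
\]
with $C$ depending only on $\eta$.
\end{lemma}

\begin{proof}
Let $z\in\C$ and $|z-x|<\eta$. On the disc $|\omega-z|\le\eta/2$ we have $|g'|\le2m/\eta$, so $\omega\mapsto z+t(g(\omega)-c)$ is a contraction of this disc. Its fixed point $\omega(z)$ is analytic in $z$, and Taylor's formula gives
\[
g(\omega(z))=g(z)+t(g(z)-c)g'(z)+O(t^2m^3).
\]
For real $z$, the imaginary part of the right side, divided by $\pi$, has the form of the right side of \eqref{eq:expand}. The $C^2$ bounds follow from Cauchy's estimates. If this imaginary part is positive, then $\Im\omega=t\,\Im g(\omega)\in(0,\pi)$. Hence $\Im\omega=\theta_t(\Re\omega)$ and $\Phi_t(\Re\omega)=z-tc$, and \eqref{eq:Zhong} yields \eqref{eq:expand}.
\end{proof}

\section{Power concave profiles}\label{sec3}

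\subsection{Two families of distributions}

For $r>0$, let $\varphi_p(r)=(r^p-1)/p$ if $p\ne0$, and let $\varphi_0(r)=\log r$.

\begin{definition}
Let $p\in\R$ and $\kappa>0$. A function $f\colon\R\to[0,\infty)$ is \emph{$p$-concave} if $\{f>0\}$ is an interval on which $\varphi_p(f)$ is concave. The class $\cC_p$ consists of the point masses on $\R_+$ and the probability measures with a $p$-concave profile. The class $\cL_\kappa$ consists of the probability measures with a positive profile $\rho$ such that $\log\rho$ is concave and $\kappa$-Lipschitz on $\R$.
\end{definition}

The classes $\cC_p$ decrease as $p$ increases, and their members are log-unimodal in the sense of \cite{HUW}. If $p>0$, a $p$-concave profile has bounded support. A measure $\nu\in\cC_0$ belongs to $\cL_\kappa$ if and only if
\[
\int_0^\infty x^\kappa\,d\nu(x)=\int_0^\infty x^{-\kappa}\,d\nu(x)=\infty.
\]
Indeed, the log-concave function $e^{\kappa y}\rho(y)$ fails to be integrable exactly when it is non-decreasing, and the other moment is treated by reflection.

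\begin{example}
\begin{enumerate}[(1)]
\item If $\log_*\nu$ is a beta distribution, with density proportional to $y^{\alpha-1}(1-y)^{\beta-1}$, where $\alpha,\beta\ge1$, then $\nu\in\cC_p$ whenever $p(\alpha+\beta-2)\le1$.
\item The beta prime distribution, with density proportional to $x^{\alpha-1}(1+x)^{-\alpha-\beta}$ on $\R_+$, belongs to $\cL_{\max\{\alpha,\beta\}}$.
\item The positive Boolean stable law of index $\alpha$ has profile proportional to $(\cosh\alpha y+\cos\pi\alpha)^{-1}$. It belongs to $\cL_\alpha$ if $\alpha\le1/2$.
\end{enumerate}
\end{example}

\begin{lemma}\label{lem:weak}
Let $t>0$, and let $\mathcal A$ be one of the classes $\cC_p$ with $p>0$, or one of the classes $\cL_\kappa$. The set of probability measures $\nu$ on $\R_+$ such that $\sigma_t\boxtimes\nu\in\mathcal A$ is weakly closed.
\end{lemma}

\begin{proof}
The operation $\boxtimes$ is weakly continuous on probability measures on $\R_+$ \cite{BV93}. If log-concave densities converge weakly to a density, then they converge almost everywhere \cite[Proposition 2]{CS}. So the inequalities defining $\mathcal A$ pass to the limiting profile on a set of full measure. They hold everywhere because that profile is continuous.
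\end{proof}

\subsection{The critical exponent}

For $0<s<2$, put $b_s=\min\{1,3/(s+2)\}$ and $x_s=1-b_s$, and define
\begin{equation}\label{eq:Ddef}
D(s)=\pf\int_{-b_s}^\infty\frac{3+(s+2)y}{y^4}\,(1+y)^s\,dy.
\end{equation}

\begin{lemma}\label{lem:D}
We have $D(1)=-1$ and, for $s\ne1$,
\begin{equation}\label{eq:D}
D(s)=\pi s^2(1-s)\cot\pi s+\int_0^{x_s}\frac{x^s\,(s-1-(s+2)x)}{(1-x)^4}\,dx.
\end{equation}
The function $D$ has exactly one zero $s_*$ in $(1,2)$, and $1.499<s_*<3/2$. For $0<s<2$, we have $D(s)\le0$ if and only if $1/2\le s\le s_*$.
\end{lemma}

\begin{proof}
The value $D(1)$ is elementary. For $s\ne1$ and $z\notin(-\infty,0]$, the beta integral gives
\[
\int_0^\infty\frac{x^s\,dx}{(x+z)^3}=\frac{\pi s(1-s)}{2\sin\pi s}\,z^{s-2}.
\]
Averaging this identity and its derivative over $z=-1\pm i0$, we get
\[
\pf\int_{-1}^\infty\frac{(1+y)^s}{y^3}\,dy=\frac{\pi s(1-s)}2\cot\pi s,\qquad
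\pf\int_{-1}^\infty\frac{3(1+y)^s}{y^4}\,dy=(s-2)\frac{\pi s(1-s)}2\cot\pi s.
\]
So the integral in \eqref{eq:Ddef}, taken from $-1$ instead of $-b_s$, equals $\pi s^2(1-s)\cot\pi s$. Removing the interval $(-1,-b_s)$ gives \eqref{eq:D}.

If $s<1$, then $x_s=0$, and $D(s)\le0$ exactly when $s\ge1/2$. If $1<s<2$, then $x_s=(s-1)/(s+2)$ and
\[
\frac{D(s)}{s^2(s-1)}=-\pi\cot\pi s+r(s),\qquad r(s)=\frac1{s^2}\int_0^{x_s}\frac{x^s(1-x/x_s)}{(1-x)^4}\,dx.
\]
Since $x_s$ is increasing and smaller than $1/4$,
\[
r'(s)\ge-\int_0^{1/4}\frac{(2+|\log x|)\,x}{(1-x)^4}\,dx>-1.
\]
The derivative of $-\pi\cot\pi s$ is at least $\pi^2$, so $-\pi\cot\pi s+r(s)$ is strictly increasing on $(1,2)$. It is positive at $s=3/2$. It is negative at $s=1.499$, where $x_s<1/7$, $r(s)\le(7/6)^4x_s^2/6<0.007$ and $\pi\cot\pi s>0.009$.
\end{proof}

We define $p_*=1/s_*$. Numerically, $r(3/2)\approx5.513\times10^{-4}$, $s_*\approx1.499944$ and $p_*\approx0.66669$.

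\subsection{A singular integral inequality}\label{sec3.3}

For $p,a\in\R$, define
\[
J_{p,a}(f)=\pf\int_\R\big[-K'''(y)+(1+2p)aK''(y)\big]f(y)\,dy.
\]
This functional arises as follows. Suppose that $f$ is bounded and smooth near $0$, that $f(0)=1$ and $f'(0)=a$, and that $h=\varphi_p(f)$ satisfies $h''(0)=h'''(0)=0$. Let $V=(K+c)*f$, where $c$ is any constant for which the integral converges at infinity. Since $f^{p-1}(Vf)'=Vh'+V'(1+ph)$, formula \eqref{eq:vder} gives
\begin{equation}\label{eq:variation}
-\big(f^{p-1}(Vf)'\big)''(0)=-V'''(0)-(1+2p)aV''(0)=J_{p,a}(f).
\end{equation}
In view of \eqref{eq:pde}, this is the rate of change of $h''$ at a point where concavity degenerates.

We first evaluate $J_{0,a}$ on $e^{ay}$ for $|a|<1$. Moving the two paths of integration to $\R\pm i\pi$, we find
\[
\pf\int_\R K'(y)e^{ay}\,dy=\cos\pi a\int_\R\frac{e^{ay}\,dy}{4\cosh^2(y/2)}=\pi a\cot\pi a.
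\]
Integration by parts then yields
\begin{equation}\label{eq:exp}
J_{0,a}(e^{ay})=-2\pi a^3\cot\pi a,
\end{equation}
with the value $0$ at $a=0$.

For powers, we compare $K$ with $1/y$. For $\epsilon>0$, let
\[
K_\epsilon(y)=\epsilon K(\epsilon y),\qquad \gamma_\epsilon(y)=\frac2{y^3}-K_\epsilon''(y)=\epsilon^3\gamma_1(\epsilon y).
\]
The function $\gamma_\epsilon$ is odd and smooth on $\R$. A comparison of Taylor coefficients shows that
\begin{equation}\label{eq:cusa}
x(\cosh x+2)>3\sinh x,\qquad x>0.
\end{equation}
By \eqref{eq:K}, this says that $y^3K_\epsilon''(y)$ is decreasing on $(0,\infty)$. Hence $y^3\gamma_\epsilon(y)$ increases from $0$ to $2$ there.

\begin{lemma}\label{lem:compare}
If $1/2\le s<2$, $b_s\le b\le1$ and $\epsilon>0$, then
\[
\int_{-b}^\infty\big[\gamma_\epsilon'(y)-(s+2)\gamma_\epsilon(y)\big](1+y)^s\,dy<0.
\]
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_\epsilon$ and $B(y)=s(1+y)^{s-1}+(s+2)(1+y)^s$. After an integration by parts, the integral becomes
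\begin{equation}\label{eq:three}
(1-b)^s\gamma(b)+\int_0^b\big(B(-y)-B(y)\big)\gamma(y)\,dy-\int_b^\infty B(y)\gamma(y)\,dy.
\end{equation}
We have $B'(y)=s(1+y)^{s-2}[s-1+(s+2)(1+y)]$. Thus $B$ is increasing on $[-4/5,\infty)$, and on all of $(-1,\infty)$ if $s\ge1$. As $y^3\gamma(y)$ is increasing,
\[
\int_b^\infty B\gamma\,dy\ge B(0)\gamma(b)\int_b^\infty\frac{b^3}{y^3}\,dy=(s+1)b\,\gamma(b).
\]
If $s\ge1$, the middle term of \eqref{eq:three} is nonpositive, and $(1-b)^s<(s+1)b$ because $b>3/4$. If $s<1$, then $b=1$, the first term vanishes, and the middle term is at most
\[
\int_{4/5}^1s(1-y)^{s-1}\gamma(y)\,dy\le(5/4)^3\,5^{-s}\gamma(1)<\gamma(1).
\]
In both cases \eqref{eq:three} is negative.
\end{proof}

\begin{proposition}\label{prop:key}
Let $f$ be bounded, integrable, $p$-concave and smooth near $0$, with $f(0)=1$, $f'(0)=a$ and $(\varphi_p(f))''(0)=0$. Then $J_{p,a}(f)<0$ in each of the following cases:
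\begin{enumerate}[(1)]
\item $p=0$ and $|a|\le1/2$;
\item $p_*\le p\le2$ and $a\in\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
By reflection we may assume $a\ge0$. The function $(\varphi_p(f))''$ has a local maximum at $0$, so $\varphi_p(f(y))=ay+O(y^4)$. By concavity, $\varphi_p(f(y))\le ay$ wherever $f(y)>0$.

(1) We have
\[
J_{0,a}(f)-J_{0,a}(e^{ay})=\int_\R\frac{\cosh y+2+a\sinh y}{2(\cosh y-1)^2}\,\big(f(y)-e^{ay}\big)\,dy,
\]
and this integral converges absolutely. It is negative, since the kernel is positive, $f\le e^{ay}$, and $f$ is integrable while $e^{ay}$ is not. By \eqref{eq:exp}, $J_{0,a}(e^{ay})\le0$.

(2) If $a=0$, then $J_{p,0}=J_{0,0}$ and (1) applies. Let $a>0$, and put $s=1/p$, $\epsilon=s/a$ and $\tilde f(y)=f(\epsilon y)$. Then $\tilde f$ vanishes on $(-\infty,-1]$, it is at most $(1+y)^s$ on $(-1,\infty)$, and $\tilde f(y)=(1+y)^s+O(y^4)$ near $0$. Also,
\[
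\epsilon^3J_{p,a}(f)=\pf\int_{-1}^\infty W\tilde f\,dy,
\]
where
\begin{equation}\label{eq:W}
W=-K_\epsilon'''+(s+2)K_\epsilon''=2\,\frac{3+(s+2)y}{y^4}+\gamma_\epsilon'-(s+2)\gamma_\epsilon.
\end{equation}
Let $y>0$. By \eqref{eq:K}, $W(y)$ is positive, and $W(-y)$ has the sign of
\[
\epsilon\,\frac{\cosh\epsilon y+2}{\sinh\epsilon y}-(s+2).
\]
This expression is strictly decreasing in $y$, and it exceeds $3/y-(s+2)$ by \eqref{eq:cusa}. So there is $b\in[b_s,1]$ such that $W\le0$ on $(-1,-b)$ and $W>0$ on $(-b,\infty)\setminus\{0\}$. It follows that
\[
\epsilon^3J_{p,a}(f)<\pf\int_{-b}^\infty W(y)(1+y)^s\,dy\le2\pf\int_{-b}^\infty\frac{3+(s+2)y}{y^4}(1+y)^s\,dy\le2D(s).
\]
The first inequality is obtained as in (1). The second follows from \eqref{eq:W} and Lemma \ref{lem:compare}. The third holds because $3+(s+2)y\le0$ on $(-b,-b_s)$. Finally, $D(s)\le0$ by Lemma \ref{lem:D}.
\end{proof}

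\begin{remark}
The first term of \eqref{eq:D} is the contribution of the pure power $(1+y)_+^s$, and on its own it would give the range $2/3\le p\le2$. For $p<1$, however, the kernel in \eqref{eq:Ddef} is negative near $y=-1$, and a $p$-concave function is allowed to jump to zero before reaching that region. This truncation accounts for the small gap between $2/3$ and $p_*$.
\end{remark}

\section{Main results}\label{sec4}

Our first lemma reduces the preservation of concavity to a statement about the ends of the support. Given $p$, we write $I_t=\{\rho_t>0\}$ and $h_t=\varphi_p(\rho_t)$ on $I_t$.

\begin{lemma}\label{lem:max}
Let $p\in[p_*,2]\cup\{0\}$, and let $\rho$ be as in Lemma \ref{lem:pde}. Assume the following.
\begin{enumerate}[(1)]
\item Every $I_t$ is an interval, and $h_0''<0$ on $I_0$.
\item For each $T>0$, we have $h_t''(y)<0$ outside some compact subset of the set $\{(t,y):0\le t\le T,\ y\in I_t\}$.
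\item If $p=0$, then for every $t$ we have $I_t=\R$, and $h_t'$ has limits in $[-1/2,1/2]$ at $\pm\infty$.
\end{enumerate}
Then $h_t''<0$ on $I_t$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Suppose not. By (2), among the points with $h_t''(y)\ge0$ there is one, $(t_0,y_0)$, with $t_0$ minimal. By (1), $t_0>0$. Since $\rho_t(y)$ is continuous, and smooth where it is positive, we obtain
\[
h_{t_0}''\le0\text{ on }I_{t_0},\qquad h_{t_0}''(y_0)=h_{t_0}'''(y_0)=0,\qquad \partial_th_t''(y_0)\big|_{t=t_0}\ge0.
\]
Put $m=\rho_{t_0}(y_0)$, $f(y)=\rho_{t_0}(y_0+y)/m$ and $a=f'(0)$. The function $f$ is $p$-concave. If $p=0$, then $|a|=|h_{t_0}'(y_0)|\le1/2$ by (3) and concavity. Equation \eqref{eq:pde} reads $\partial_th_t=-\rho_t^{p-1}(v_t\rho_t)'$, so \eqref{eq:variation} and Proposition \ref{prop:key} give
\[
\partial_th_t''(y_0)\big|_{t=t_0}=m^{p+1}J_{p,a}(f)<0.
\]
This is a contradiction.
\end{proof}

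Call a profile \emph{regular} if it vanishes outside a compact interval $[\alpha,\beta]$ and equals $A(y)\sqrt{(y-\alpha)(\beta-y)}$ on it, where $A$ is positive and real analytic in a neighborhood of $[\alpha,\beta]$.

\begin{lemma}\label{lem:edge}
If $\rho$ is regular and $0<p<2$, then every $I_t$ is an interval and condition (2) of Lemma \ref{lem:max} holds.
\end{lemma}

\begin{proof}
The limit $P(x,0+)=-\int K'(y-x)\rho(y)\,dy$ is infinite on $[\alpha,\beta]$ and equals $g'(x)$ elsewhere. On $(\beta,\infty)$ we have $g''<0$, and $g'$ decreases from $\infty$ to $0$. The situation on $(-\infty,\alpha)$ is symmetric. Hence $\{\theta_t>0\}=(\alpha_t,\beta_t)$, where $g'(\alpha_t)=g'(\beta_t)=1/t$. With $\alpha_0=\alpha$ and $\beta_0=\beta$, these points depend continuously on $t\ge0$. So $I_t$ is a bounded interval whose endpoints $\alpha_t-tg(\alpha_t)$ and $\beta_t-tg(\beta_t)$ are continuous in $t\ge0$.

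By compactness, it suffices to show that $h_t''(y)<0$ for $y\in I_t$ and $(t,y)$ near $(t_0,y_0)$, whenever $t_0\ge0$ and $y_0$ is an endpoint of $I_{t_0}$. By symmetry we consider only the right endpoint. Put $w_0=g(\beta_{t_0})\in\R$. We claim that there is a function $Z$, analytic near $w_0$ and real on the real axis, such that
\[
Z(g(\zeta))=\zeta\quad\text{for $\zeta$ near $\beta_{t_0}$ with $\Im\zeta\ge0$},\qquad Z'(w_0)=t_0,\qquad Z''(w_0)\ne0.
\]
For $t_0>0$, take the local inverse of $g$. For $t_0=0$, write $\rho(y)=A_1(y)\sqrt{\beta-y}$ to the left of $\beta$. The function $g(\zeta)-\pi A_1(\zeta)\sqrt{\zeta-\beta}$ has real continuous boundary values near $\beta$, so it is analytic at $\beta$ by reflection. Thus $g$ is a convergent power series in $\sqrt{\zeta-\beta}$, with real coefficients and a nonzero linear term. Inverting this series, squaring and adding $\beta$ gives $Z$.

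By Lemma \ref{lem:pde}, for $(t,y)$ near $(t_0,y_0)$ the number $w=w(t,y)$ is close to $w_0$ and solves $Z(w)-tw-y=0$. The Weierstrass preparation theorem gives
\[
Z(w)-tw-y=E(w,t,y)\big[(w-X(t,y))^2+Y(t,y)\big].
\]
Here $E$ is analytic and does not vanish, and $X,Y$ are real-valued analytic functions with $X(t_0,y_0)=w_0$ and $Y(t_0,y_0)=0$. Differentiation in $y$ at $(w_0,t_0,y_0)$ shows that $Y'(t_0,y_0)\ne0$. Now $\pi^2\rho_t(y)^2=(\Im w)^2=\max\{Y,0\}$, and where $Y>0$ we have
\[
(Y^{p/2})''=\frac p2\,Y^{p/2-2}\Big[\Big(\frac p2-1\Big)(Y')^2+YY''\Big].
\]
This is negative near $(t_0,y_0)$.
\end{proof}

We can now prove that $p$-concavity is preserved.

\begin{theorem}\label{thm:power}
If $p_*\le p\le2$ and $\nu\in\cC_p$, then $\sigma_t\boxtimes\nu\in\cC_p$ for all $t>0$. In particular, the square of the profile of $\sigma_t$ is concave on its support.
\end{theorem}

\begin{proof}
Assume first that $p<2$. Lemmas \ref{lem:max} and \ref{lem:edge} prove the assertion when $\rho$ is regular and $(\rho^p)''<0$ on $I_0$. By Lemma \ref{lem:weak}, it remains to show that such measures are weakly dense in $\cC_p$. We omit normalizing constants.

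Point masses are limits of measures with uniform profiles. A $p$-concave profile is approximated by its restrictions to compact intervals $[\alpha,\beta]$ in the interior of its support. Bernstein polynomials preserve positivity and concavity, so we may assume that $\rho^p=k$ on $[\alpha,\beta]$, where $k$ is a polynomial that is positive and concave there. Put $q(y)=(y-\alpha)(\beta-y)$ and
\[
f_n=\left(\frac{nq}{1+nq\,k^{-2/p}}\right)^{1/2}\quad\text{on }[\alpha,\beta].
\]
These functions are regular and increase to $\rho$ on $(\alpha,\beta)$. Moreover,
\[
f_n^p=M\big(k,(nq)^{p/2}\big),\qquad M(k,\ell)=(k^{-2/p}+\ell^{-2/p})^{-p/2}.
\]
The function $M$ is concave on $(0,\infty)^2$ and has positive partial derivatives. Since $k''\le0$ and $(q^{p/2})''<0$, we get $(f_n^p)''<0$ on $(\alpha,\beta)$, as required.

If $\nu\in\cC_2$, then $\rho_t$ is $p$-concave for every $p\in[p_*,2)$, and we let $p\uparrow2$. The last assertion is the case $\nu=\delta_1$.
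\end{proof}

\begin{problem}
Is $\cC_p$ closed under $\boxtimes$ for some, or for all, $p\in[p_*,2]$?
\end{problem}

We turn to log-concave profiles with heavy tails.

\begin{theorem}\label{thm:heavy}
If $0<\kappa\le1/2$ and $\nu\in\cL_\kappa$, then $\sigma_t\boxtimes\nu\in\cL_\kappa$ for all $t>0$.
\end{theorem}

\begin{proof}
{\bf Step 1.} We reduce to the case where $h_0=\log\rho$ has the form
\begin{equation}\label{eq:logcosh}
h_0(y)=d+\lambda y-\sum_{j=0}^n\frac{c_j}{\delta_j}\log\cosh\big(\delta_j(y-y_j)\big),
\end{equation}
with $c_j,\delta_j>0$ and $\kappa_\pm:=\sum_jc_j\mp\lambda\in(2\delta_0,\kappa]$.

Taking minima of finitely many supporting lines of $\log\rho$, we first approximate $\nu$ by members of $\cL_\kappa$ whose profiles have logarithm $d+\lambda y-\sum_{j=1}^nc_j|y-y_j|$, with $c_j>0$. For such a function $\kappa_\pm\in(0,\kappa]$. Fix $0<\delta_0<\min\{\kappa_+,\kappa_-\}/2$, and split off a small part $c_0$ of $c_1$, with $y_0=y_1$. Since $0\le|y|-\delta^{-1}\log\cosh\delta y\le\delta^{-1}\log2$, formula \eqref{eq:logcosh} gives a uniform approximation when $c_0$ is small and $\delta_1,\dots,\delta_n$ are large. The reduction now follows from Lemma \ref{lem:weak}.

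For \eqref{eq:logcosh}, the functions $h_0'$ and $h_0''$ are bounded, and there is $c'>0$ such that
\begin{equation}\label{eq:tail0}
h_0''(y)\le-c'e^{-2\delta_0|y|},\qquad \lim_{y\to\pm\infty}h_0'(y)=\mp\kappa_\pm.
\end{equation}
Lemma \ref{lem:pde} applies to $\rho$, and $I_t=\R$ because $P(x,0+)=\infty$ for all $x$.

\vspace{2mm}
\noindent
{\bf Step 2.} We examine $h_t$ at infinity. For some $\eta\in(0,1)$, the function $\rho$ is analytic on a neighborhood of the strip $|\Im z|\le3\eta$. In this strip, $|\rho(z)|$ is comparable to $e^{-\kappa_\pm|\Re z|}$ for $\pm\Re z\ge0$. Moving the line of integration, we continue $g$ to the strip $|\Im\zeta|\le2\eta$ by
\[
g(\zeta)+\frac12=\int_{\R-3i\eta}\frac{\rho(z)}{1-e^{\zeta-z}}\,dz.
\]
Since $0<\kappa_+<1$, this gives
\[
\Big|g(\zeta)+\frac12\Big|\le C\int_\R\min\{1,e^{y-\Re\zeta}\}\,e^{-\kappa_+y}\,dy=C'e^{-\kappa_+\Re\zeta}.
\]
Fix $T>0$, and apply Lemma \ref{lem:expand} at a large point $x$, with $c=-1/2$ and $m=O(e^{-\kappa_+x})$. It shows that $\rho_t(x+t/2)-\rho(x)$ and its first two derivatives are $O(e^{-2\kappa_+x})$, uniformly for $0\le t\le T$. As $\rho(x)$ is comparable to $e^{-\kappa_+x}$, we obtain
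\[
h_t^{(k)}(x+t/2)=h_0^{(k)}(x)+O(e^{-\kappa_+x}),\qquad k=1,2,\quad x\to\infty.
\]
By \eqref{eq:tail0} and the inequality $2\delta_0<\kappa_+$, we have $h_t''(y)<0$ for all large $y$, uniformly for $t\le T$, and $h_t'(y)\to-\kappa_+$. The same argument with $c=1/2$ applies at $-\infty$, where $h_t'(y)\to\kappa_-$.

Lemma \ref{lem:max} with $p=0$ now shows that $h_t$ is concave. Its derivative therefore lies between $-\kappa_+$ and $\kappa_-$, and so $\sigma_t\boxtimes\nu\in\cL_\kappa$.
\end{proof}

\begin{remark}
By Ibragimov's theorem, $\cC_0$ is the class of laws that are strongly log-unimodal for the classical multiplicative convolution $\circledast$; see \cite[Section 3.2]{HUW}. Thus $\sigma_t\boxtimes\nu$ is $\circledast$-strongly log-unimodal for all $t>0$ whenever $\nu\in\cC_{p_*}\cup\cL_{1/2}$.
\end{remark}

We next show that neither theorem can be extended, at any time $t$. The idea is to attach a long plateau to the initial profile. This makes the profile small, so that the first order term in \eqref{eq:expand} decides the matter even when $t$ is large.

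\begin{lemma}\label{lem:counter}
Let $p\in\R$ and $a>0$. Let $f\ge0$ be bounded, non-decreasing and integrable on $(-\infty,0)$. Suppose that $\varphi_p(f(y))=ay$ near $0$ and that $J_{p,a}(f)>0$. Let $f_N$ be integrable functions with $0\le f_N\le f$ and $f_N=f$ on $(-\infty,N]$, and let $\nu_N$ have profile $m_Nf_N$, where $m_N=(\int f_N)^{-1}$. Then, for each $t>0$, we have $\sigma_t\boxtimes\nu_N\notin\cC_p$ for all sufficiently large $N$.
\end{lemma}

\begin{proof}
We have $m_N\le1/N$. The transform of $\nu_N$ is $\frac12+m_NG_N$, where
\[
G_N(\zeta)=\int_\R\frac{f_N(y)}{e^{y-\zeta}-1}\,dy.
\]
Define $G$ in the same way from $f$. It continues analytically to a disc about $0$, and $G_N\to G$ uniformly on that disc. On the real diameter, $G=-V+i\pi f$ with $V=(K+\frac12)*f$. By Lemma \ref{lem:expand}, with $c=1/2$ and $m=O(m_N)$, the profile $\rho_{t,N}$ of $\sigma_t\boxtimes\nu_N$ satisfies
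\[
m_N^{-1}\rho_{t,N}(z-t/2)=f(z)-tm_N(Vf)'(z)+o(m_N)
\]
in the $C^2$ norm on a neighborhood of $0$. Apply $\varphi_p$ and differentiate twice at $z=0$. By \eqref{eq:variation}, the result is $tm_NJ_{p,a}(f)+o(m_N)$, which is positive for large $N$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Fix $t>0$.
\begin{enumerate}[(1)]
\item For every $p\in\R\setminus[p_*,2]$, there is $\nu\in\cC_p$ with compact support in $\R_+$ such that $\sigma_t\boxtimes\nu\notin\cC_p$.
\item For every $\kappa>1/2$, there is $\nu\in\cL_\kappa$ such that $\sigma_t\boxtimes\nu\notin\cC_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For $b,R>0$ such that $1+py>0$ on $(-b,R]$, define
\[
F(y)=\begin{cases}\varphi_p^{-1}(\min\{y,R\}),&y>-b,\\0,&y\le-b,\end{cases}
\qquad J_p^0(F)=2\pf\int_\R\frac{3+(1+2p)y}{y^4}\,F(y)\,dy.
\]
The function $F$ is bounded, non-decreasing and $p$-concave. We claim that $J_p^0(F)>0$ for suitable $b$ and $R$.

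Case I: $p>1/2$. Put $s=1/p$ and $b=sb_s$. As $R\to\infty$, we have $J_p^0(F)\to2s^{-3}D(s)$. This limit is positive by Lemma \ref{lem:D}, since $s\notin[1/2,s_*]$.

Case II: $0\le p\le1/2$. Put $b=1$. The function $\varphi_p^{-1}$ grows at least quadratically, so $J_p^0(F)\to\infty$ as $R\to\infty$.

Case III: $p<0$. Put $b=1$ and let $R\uparrow-1/p$, so that $\varphi_p^{-1}(R)\to\infty$. The function $3+(1+2p)y$ is positive on $[0,-1/p]$, and
\[
2\int_R^\infty\frac{3+(1+2p)y}{y^4}\,dy=\frac2{R^3}+\frac{1+2p}{R^2}\longrightarrow p^2>0.
\]
Again $J_p^0(F)\to\infty$, and the claim is proved.

Fix such an $F$, and let $f(y)=F(ay)$ and $\epsilon=1/a$. Then
\[
\epsilon^3J_{p,a}(f)=J_p^0(F)+\int_\R\big[\gamma_\epsilon'-(1+2p)\gamma_\epsilon\big]F\,dy.
\]
The $L^1$ norms of $\gamma_\epsilon$ and $\gamma_\epsilon'$ are $O(\epsilon^2)$ and $O(\epsilon^3)$, so $J_{p,a}(f)>0$ for large $a$. Now apply Lemma \ref{lem:counter} to the $p$-concave functions $f_N=f\,\mathbf 1_{(-\infty,N]}$.

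(2) Choose $a$ with $1/2<a<\min\{\kappa,1\}$, and let $f(y)=e^{a\min\{y,R\}}$. By \eqref{eq:exp}, $J_{0,a}(f)\to-2\pi a^3\cot\pi a>0$ as $R\to\infty$. Fix $R$ with $J_{0,a}(f)>0$. For $N>R$, the functions $f_N(y)=f(y)e^{-a\max\{y-N,0\}}$ define members of $\cL_\kappa$, and Lemma \ref{lem:counter} applies.
\end{proof}

Our last result is the additive version. Let $S(0,t)$ denote the semicircle law with mean $0$ and variance $t$.

\begin{theorem}\label{thm:additive}
Fix $t>0$ and $p\in\R$. The measure $S(0,t)\boxplus\mu$ has a $p$-concave density for every probability measure $\mu$ on $\R$ with a $p$-concave density if and only if $p_*\le p\le2$.
\end{theorem}

\begin{proof}
Replace $K(y)$ by $1/y$, the strip by the upper half-plane, and $\log_*\nu$ by $\mu$. Then $P(x,\theta)=\int((y-x)^2+\theta^2)^{-1}d\mu(y)$ for $\theta\in(0,\infty)$. Biane \cite{Bia97} proved that the statements of Section \ref{sec2.2} hold in this setting, with $\rho_t$ the density of $S(0,t)\boxplus\mu$. The operation $\boxplus$ is weakly continuous \cite{BV93}. The proofs of Lemmas \ref{lem:pde}, \ref{lem:expand}, \ref{lem:weak} and \ref{lem:edge} and of \eqref{eq:variation} therefore apply unchanged. Proposition \ref{prop:key}(2) also holds. For $a>0$ its proof applies with $\gamma_\epsilon=0$ and $b=b_s$, and for $a=0$ we have $J_{p,0}(f)=\int6y^{-4}(f(y)-1)\,dy<0$. The proofs of Lemma \ref{lem:max} for $p\in[p_*,2]$ and of Theorem \ref{thm:power} now give the ``if'' part.

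Let $p\notin[p_*,2]$, and take $F$ from the proof of Theorem \ref{thm:sharp}. For the kernel $1/y$ we have $J_{p,1}=J_p^0$. Fix $N$ so large that $f=F\,\mathbf 1_{(-\infty,N]}$ satisfies $J_p^0(f)>0$, and let $\mu$ have density $m_0f$, where $m_0=(\int f)^{-1}$. Lemma \ref{lem:expand} with $c=0$ and \eqref{eq:variation} give
\[
\big(\varphi_p(\rho_\tau/m_0)\big)''(0)=\tau m_0J_p^0(f)+O(\tau^2)>0
\]
for small $\tau>0$. So the density of $S(0,\tau)\boxplus\mu$ is not $p$-concave. A dilation by $\sqrt{t/\tau}$ turns this into a counterexample at time $t$.
\end{proof}

\end{document}
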